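# The Greedy-Step Complexity of Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified policy iteration (MPI) spends cheap evaluation steps in order to save expensive greedy steps. We bound how much any algorithm can save in this way, in the worst case over discounted Markov decision processes with rewards in $[0,1]$ and sufficiently (polynomially) many states. In our model, an algorithm discovers actions only through maximizations at states of its choice. It receives the exact model of each action it finds, and all other computation is free, including policy evaluation. We prove three lower bounds for randomized algorithms. First, after $k$ rounds of polynomially many maximizations with error $\epsilon'\le1$, the minimax loss tends to exactly $(\gamma^k+(1-\gamma^k)\epsilon')/(1-\gamma)$ as the number of states $S$ grows. Second, for long horizons and a fixed small relative accuracy, a fully adaptive algorithm needs $\min\{N,S/(1-\gamma)\}$ single-state maximizations, up to a logarithmic factor, where $N$ is the number of state-action pairs. This is the cost of either reading the whole model or running value iteration. Third, with exponentially many actions, even arbitrary rules for ranking them save at most a factor $4+o(1)$ over value iteration as the accuracy tends to zero.

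## 1. Introduction

Most dynamic programming algorithms for a Markov decision process (MDP) alternate between two operations. In modified policy iteration (Puterman & Shin, 1978), they are

$$\pi_{k}=\mathcal G\,v_{k-1}\quad\text{(greedy step)},\qquad\qquad v_{k}=(T_{\pi_{k}})^m v_{k-1}\quad\text{(evaluation step)}.$$

The choices $m=1$ and $m=\infty$ give value iteration (VI) and policy iteration (PI). A greedy step solves an optimization problem over the actions of every state, whereas an evaluation step handles one action per state. The reason to take $m>1$ is that more evaluation should mean fewer greedy steps.

Scherrer et al. (2012) analyzed the approximate form of MPI and noticed that their general bound does not depend on $m$. This leaves open whether a better use of evaluation would help. An algorithm could keep all the actions it has found, solve the MDP that they form, maximize against extrapolated or random value functions, and concentrate its maximizations on promising states. To our knowledge, existing lower bounds do not rule out a large gain from such strategies. They concern either particular algorithms or methods whose iterates stay in a linear span (Remark 2).

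We study a model that allows all of these strategies and charges only for maximizations (Sec. 3). For large state spaces, we first find the exact minimax loss after $k$ iterations (Sec. 4). In particular, exact MPI is minimax optimal for every $m$. We then count single-state maximizations, which lets the algorithm choose where to look next after each answer (Sec. 5). Our main result is that VI remains optimal up to a constant factor. At a fixed relative accuracy, this holds as soon as the average number of actions per state exceeds the horizon by a logarithmic factor. With exponentially many actions, it also holds when the greedy criterion is replaced by any other ranking. The proofs of the lower bounds are in the supplementary material.

## 2. Background

An MDP has $S$ states and a discount factor $\gamma\in(0,1)$. Each state has a finite, nonempty list of actions. We identify an action with a pair $a=(r,p)$, where $r\in[0,1]$ is its reward and $p$ is its next-state distribution. We write $N$ for the total number of state-action pairs and $H=1/(1-\gamma)$ for the horizon.

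For a policy $\pi$, let $T_\pi v=r_\pi+\gamma P_\pi v$, and let $Tv=\max_\pi T_\pi v$. Their fixed points $v_\pi$ and $v_*$ take values in $[0,H]$. The loss of $\pi$ is $v_*-v_\pi$. For an action $a=(r,p)$, let $Q_*(a)=r+\gamma\,p\cdot v_*$.

Our lower bounds concern a single, known start state $s_0$. The *loss of an action* $a$ of $s_0$ is $v_*(s_0)-Q_*(a)$. It is at most the loss at $s_0$ of any policy that takes $a$ there. We call $a$ *$\epsilon$-optimal* if its loss is at most $\epsilon H$, and we set

$$k_\epsilon=\left\lceil \frac{\ln(1/\epsilon)}{\ln(1/\gamma)}\right\rceil .$$

For $\gamma\ge1/2$ and $\epsilon\le1/2$, this number is of order $H\ln(1/\epsilon)$. The letters $c$ and $C$ in bounds denote absolute positive constants.

We use two standard facts. First, a binomial variable $Z$ satisfies

$$\mathbb P(Z\ge z)\le 2^{-z}\qquad\text{for all } z\ge 6\,\mathbb E Z \tag{1}$$

(Mitzenmacher & Upfal, 2005, Thm. 4.4). Second, open halfspaces cut at most $(U+1)^{d+1}$ different subsets from $U$ points of $\mathbb R^d$. This follows from Sauer's lemma (Sauer, 1972), since their VC-dimension is $d+1$.

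## 3. Greedy-Step Algorithms

### 3.1. The Model

An algorithm knows $S$, $\gamma$ and $s_0$, and learns about actions through an oracle.

**Definition 1.** A *selection call* consists of a state $s$ and a total order on pairs $(r,p)$. The oracle returns the pair $(r,p)$ of the best action of $s$ that it has not yet returned, or reports that none is left. A *greedy call* is a selection call that orders pairs by the score $r+\gamma\,p\cdot v$, for a vector $v\in\mathbb R^S$ chosen by the algorithm. Ties are broken lexicographically in $(r,p)$.

An oracle has *greedy error* $\epsilon'$ if, on a greedy call, it returns a new action whose score is within $\epsilon'$ of the best new action. Oracles are exact unless we say otherwise.

Algorithms may be randomized, and have unlimited memory, precision and computing time. Their output must consist of actions that the oracle has returned. An algorithm uses $k$ *rounds* if it makes its calls in $k$ batches, each chosen using only the answers to earlier batches.

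A greedy call is at least as informative as an ordinary maximization, since comparing the new action with the stored ones gives a greedy action. Any policy made of returned actions can be evaluated exactly and at no cost. The model therefore contains VI, PI, MPI, $\lambda$-policy iteration, their asynchronous and accelerated variants, and column generation for the linear program of the MDP. Selection calls also allow exploration bonuses, risk-sensitive scores, masks and random perturbations.

The model does not provide information that aggregates actions never returned. Examples of such information are predecessor lists and exact softmax averages.

### 3.2. Upper Bounds

The following bounds are elementary. Part (i) is the classical monotone analysis of MPI. Part (ii) rests on the observation of Scherrer & Lesner (2012) that it pays to keep past policies.

**Proposition 1.**

(i) For any $1\le m\le\infty$, exact MPI started at $v_0=0$ has loss at most $\gamma^kH$ after $k$ rounds of $S$ greedy calls. Hence $Sk_\epsilon$ calls give loss at most $\epsilon H$ at every state.

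(ii) With greedy error $\epsilon'$, run VI for $k$ rounds from $v_0=0$, and output an optimal policy of the MDP formed by the returned actions. Its loss is at most
$$L_k(\epsilon')=\frac{\gamma^k+(1-\gamma^k)\,\epsilon'}{1-\gamma}.$$

(iii) An optimal policy can be found with $2N$ greedy calls.

*Proof.* (i) We have $v_0\le Tv_0$. If $v_{k-1}\le Tv_{k-1}=T_{\pi_k}v_{k-1}$, then monotonicity gives $Tv_{k-1}\le v_k\le v_{\pi_k}$ and $v_k\le Tv_k$. By induction, $v_{\pi_k}\ge T^k0\ge v_*-\gamma^kH$.

(ii) From $v_j\ge Tv_{j-1}-\epsilon'$ we get $v_k\ge T^k0-(1-\gamma^k)H\epsilon'$. The vector $v_k$ is a $k$-step return that uses only returned actions. Since rewards are nonnegative, it is at most the optimal value of the restricted MDP.

(iii) Call each state until no action is left. This takes $N+S\le2N$ calls. ∎

## 4. Number of Iterations

In this section, we show that $L_k(\epsilon')$ cannot be improved. A long chain of states is not enough for this purpose. The oracle reveals entire transition distributions, and the algorithm may use any $v$, so it can learn all the transitions of a plain chain at once. The useful actions must stay hidden until the algorithm knows what to look for.

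We hide them among *decoys*. In each of our hard MDPs, certain states receive an even number $A$ of decoys. These are drawn i.i.d. from a finitely supported distribution $\nu$, independently across states and of everything else. The other actions of these states are called *planted*.

It is convenient to make the oracle more generous at such states. The *generous oracle* returns the best decoy not yet returned, together with every unreturned planted action ranked strictly above it. If no decoy is left, it returns all planted actions. The oracle of Definition 1 can be simulated from these answers, call for call: store what is received, and pass on the best stored action not yet passed on. All our proofs use the generous oracle.

The *cap* of a call is the set of actions in the support of $\nu$ that are ranked strictly above the returned decoy. Caps are determined by the calls and the decoys. The next lemma says that they are small, however adaptively the calls are chosen. It is a form of the statistically equivalent blocks of Tukey (1947).

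**Lemma 1** (Proof in Appendix A). *Let $K_x$ be the union of the caps of the first $A/2$ calls at state $x$. For any algorithm making at most $t$ selection calls,*
$$\mathbb E\sum_x\nu(K_x)\le\frac{2t}{A}.$$

We plant a chain of small sets of states. The action that leads to each set is distributed like a decoy, and by Lemma 1 it stays hidden until that set has been located. This yields the following result.

**Theorem 1** (Proof in Appendix B). *Let $\gamma,\epsilon,\delta\in(0,1)$, $\epsilon'\in[0,1]$ and $k,t\ge1$. Let $S\ge2$ satisfy*
$$S\ge C\,k\,H^2\epsilon^{-2}\ln(Skt/\delta).$$
*For every algorithm that makes at most $t$ greedy calls in $k$ rounds, there are an MDP with $S$ states and an oracle with greedy error $\epsilon'$ such that, with probability at least $1-\delta$, the action output at $s_0$ has loss at least*
$$L_k(\epsilon')-\epsilon H .$$
*For $\epsilon'=0$, the same holds for selection calls.*

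**Remark 1.** Fix $k$ and $\gamma$, and allow any polynomial number $t\ge kS$ of calls. By Proposition 1 and Theorem 1, the minimax loss converges to $L_k(\epsilon')$ as $S\to\infty$. For $\epsilon'=0$, MPI attains this limit for every $m$. Thus the absence of $m$ from the transient term in Thm. 1 of Scherrer et al. (2012) reflects a limit on all algorithms in our model.

**Remark 2.** Goyal & Grand-Clément (2023) and Lee & Ryu (2023) prove lower bounds of order $\gamma^k$ for methods whose iterates satisfy a span condition. Their hard MDPs have one action per state, and are solved in a single round of our model. The lower bounds of Fearnley (2010) and Zhong & Ye (2026) for PI, and of Feinberg et al. (2014) for MPI, apply to those particular algorithms. Chen & Wang (2017) bound the number of table entries that must be read, which is a different resource. The round-by-round argument behind Theorem 1 follows the pattern introduced by Nemirovski (1994) for parallel convex optimization.

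## 5. Number of Maximizations

Theorem 1 does not say that each round must cost $S$ calls. Its chain consists of sets, and a sequential algorithm can find a few members of each set after looking at a small fraction of the states. To force $\Omega(S)$ calls per step, we need a chain of single states.

This creates a conflict. An action that leads straight to one state is easy to expose, unless the decoys also lead to single states. But random decoys of that kind give shortcuts to the goal. We resolve the conflict by letting each transition spread over many intermediate states and then come together again.

### 5.1. Relay MDPs

Fix integers $w,q\ge2$ and a number $\theta\in(0,1]$. A *word* is an element of $[q]^w$. A *relay MDP* has the following states:

- the start state $s_0$;
- an absorbing *goal* $g$ with reward $1$;
- an absorbing *sink* with reward $0$;
- a set $X$ of *candidates*;
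- the $wq$ *relays* $(i,j)\in[w]\times[q]$.

All rewards outside $g$ are zero. Each $x\in X\cup\{g\}$ has a word $c_x$, called its *address*. The actions of relay $(i,j)$ are deterministic moves to the sink and to each $x$ with $c_x(i)=j$.

The actions of candidates are words. With probability $\theta$, the word $c$ moves to the relay $(i,c(i))$ for a uniformly drawn $i\in[w]$. Otherwise it moves to the sink. We write $\lambda=\theta\gamma^2$.

A planted action equal to $c_x$ is called a *link* to $x$. Every relay that it reaches can move to $x$, so its value is at least $\lambda v_*(x)$. A random word looks the same, but few of its relays lead to a valuable state. The addresses thus play the role of a superimposed code (Kautz & Singleton, 1964).

### 5.2. Greedy Calls

We want only about $H$ decoys per state. An algorithm can then afford to expose a small constant fraction of all links. We therefore give a link to every candidate, according to a random permutation, so that most exposed links are useless. What remains is a search problem.

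**Definition 2** (Permutation game). Let $f$ be a uniformly random permutation of a set of $n$ elements, one of which is $g$. In each *turn*, the player chooses an element $x$ and a set $E$. It learns $f(x)$ if $f(x)\in E$, and otherwise learns that $f(x)\notin E$. The pairs $(x,y)$ with $y\in E$ are the *cells* tested in that turn. The player *wins at depth $D$* if, for some distinct $x_0=g,x_1,\dots,x_D$, it has been told that $f(x_j)=x_{j-1}$ for all $1\le j\le D$.

**Lemma 2** (Proof in Appendix C). *Let $n\ge200$ and $D\ge1$. A player that uses at most $nD/400$ turns and tests at most $10^{-5}n^2$ distinct cells wins at depth $D$ with probability at most $1/10$.*

A greedy call amounts to one turn, in which $E$ is the set of states whose address lies in the cap. This cap is a halfspace in dimension $wq$, which is much smaller than $n$. As a result, caps of small measure contain few addresses, even if the algorithm knows all the addresses. Combining Lemmas 1 and 2 gives our main theorem.

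**Theorem 2** (Proof in Appendix D). *Let $\gamma\in[1/2,1)$ and $\epsilon\in(0,1/8]$. Let $D$ be an integer with $1\le D\le(k_\epsilon-1)/360$, and let $S\ge2$ satisfy*
$$S\ge C\,D^4\epsilon^{-2}\ln^2S .$$
*For every algorithm that makes at most $SD/1000$ greedy calls, there is an MDP with $S$ states and at most $C\,SD\,\epsilon^{-1}\ln S$ state-action pairs on which the algorithm outputs an $\epsilon$-optimal action at $s_0$ with probability less than $1/2$.*

Let $G(S,N,\gamma,\epsilon)$ be the least number of greedy calls with which some algorithm finds an $\epsilon$-optimal action at $s_0$, with probability at least $1/2$, in every MDP with $S$ states and at most $N$ state-action pairs.

**Corollary 1.** *Assume $\gamma\ge1/2$, $\epsilon\le1/8$, $k_\epsilon\ge361$, $S\ge\max\{2,\,Ck_\epsilon^4\epsilon^{-2}\ln^2S\}$ and $N\ge CS\epsilon^{-1}\ln S$. Then*
$$c\,\min\Big\{\frac{\epsilon N}{\ln S},\ Sk_\epsilon\Big\}\ \le\ G(S,N,\gamma,\epsilon)\ \le\ \min\{2N,\ Sk_\epsilon\}.$$

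*Proof.* The upper bound is Proposition 1. For the lower bound, apply Theorem 2 with $D=\lfloor\min\{(k_\epsilon-1)/360,\ \epsilon N/(CS\ln S)\}\rfloor\ge1$. ∎

**Remark 3.** At a fixed relative accuracy, one of two simple algorithms is therefore nearly optimal. With fewer than about $H$ actions per state on average, one should read the whole model. With more, one should run VI. Once $N\ge Sk_\epsilon\epsilon^{-1}\ln S$, the complexity is $\Theta(SH\ln(1/\epsilon))$, with no logarithmic gap.

**Remark 4.** Some lower bound on $S$ is necessary. Cutting-plane methods solve the linear program of an MDP with a number of greedy steps that is polynomial in $S$ and $\ln(H/\epsilon)$ (Grötschel et al., 1988). Theorem 2 also limits methods of this type. Taking $\epsilon=1/8$, with $D$ and $H$ of order $(S/\ln^2S)^{1/4}$, shows that $\Omega(S^{5/4}/\sqrt{\ln S})$ calls can be needed when $H\le S$. In particular, no algorithm can guarantee $S\cdot\mathrm{polylog}(S,H)$ calls.

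### 5.3. Arbitrary Selection Rules

The proof of Theorem 2 uses the linearity of the greedy score. A general selection call could simply rank all known addresses first. We can defeat such calls too, by keeping the addresses secret and using many more decoys.

**Theorem 3** (Proof in Appendix E). *Let $\gamma\in(0,1)$ and $\epsilon,\zeta\in(0,1/2)$, and suppose that*
$$D=\left\lfloor\frac{\ln(1/(2\epsilon))}{2\ln(1/\gamma)}\right\rfloor-1\ \ge\ \frac4{\zeta^2}.$$
*There is a threshold $S_0$, of order $H^5/(\zeta\epsilon^2)$ up to logarithmic factors, such that the following holds for all $S\ge S_0$. For every algorithm that makes at most $(\frac12-\zeta)SD$ selection calls, there is an MDP with $S$ states on which the algorithm outputs an $\epsilon$-optimal action at $s_0$ with probability less than $1/2$. This MDP has at most $S^{CD^2}$ actions per state.*

**Remark 5.** As $\epsilon\to0$, we have $D/k_\epsilon\to1/2$. Adaptivity, randomization, free evaluation and arbitrary rankings therefore together save at most a factor $4+o(1)$ over the $Sk_\epsilon$ calls of VI.

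**Remark 6.** Carmon et al. (2021) hide the successive links of a chain among many component functions, to obtain lower bounds for minimizing a maximum of convex functions on a Euclidean ball. We borrow this idea. Their links are concealed by a random rotation, which is not available here because it does not preserve transition kernels. The decoys and relays take its place. Our calls are also related to the demand queries that Nisan (2021) studies for bipartite matching.

## 6. Summary and Extensions

We asked how many greedy steps are needed to solve a discounted MDP when evaluation is free. For large state spaces, we found the minimax loss after $k$ iterations exactly. We also showed that the number of single-state maximizations used by VI is optimal up to a constant, once there are enough actions. These are worst-case results. They are compatible with the practical advantage of MPI over VI, and show that any proof of a large advantage must use additional structure of the problem.

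Three questions remain open. We do not know the complexity when $S$ is below our polynomial thresholds. The constant in Theorem 3 does not match the upper bound. Finally, our hard actions have many possible successors, so the results do not cover deterministic or very sparse transitions.

---

# Supplementary Material

Each theorem is proved for a random MDP. By averaging, the same bound then holds for some fixed MDP. We refer to the internal randomness of the algorithm as its *seed*, and we stop the algorithm if it reaches its budget.

## A. Proof of Lemma 1

Condition on the seed and on the whole MDP except the decoys. The next call is then a function of the decoys returned so far.

Give each decoy an independent tag, uniform on $[0,1]$, and use the tags to order identical decoys. A tagged decoy has the atomless distribution $\bar\nu=\nu\otimes\mathrm{Unif}[0,1]$.

We claim that, given the positions, values and tags of the returned decoys, the unreturned decoys are independent. Moreover, those at $x$ have distribution $\bar\nu$ conditioned on a set $G_x$ determined by this history. Initially this holds with $G_x$ equal to the whole space.

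Consider a call at $x$ when $u$ decoys remain there. It reveals the maximum of $u$ i.i.d. points under an order fixed by the history. Given this maximum, the other points are i.i.d. on the part of $G_x$ below it. We take this part as the new $G_x$, which proves the claim.

The fraction of $G_x$ that is removed is distributed as the minimum of $u$ uniform variables on $[0,1]$. Its mean is $1/(u+1)$, which is at most $2/A$ during the first $A/2$ calls at $x$. After those calls, $K_x\times[0,1]$ is contained in the removed region. Summing over at most $t$ calls gives the result. ∎

## B. Proof of Theorem 1

**The instance.** Let $X$ be the set of states other than $s_0$, and put
$$\eta=\epsilon(1-\gamma),\qquad A=2\lceil 2k^2t/\delta\rceil,\qquad w=\lceil\eta^{-1}\log_2(2SA/\delta)\rceil .$$
For $C$ large enough, the assumption on $S$ gives $|X|\ge6kw/\eta$.

A tuple $u\in X^w$ defines a zero-reward action that moves to $u(i)$ for a uniform $i\in[w]$. Let $\nu$ be the distribution of this action for a uniform tuple. Every state has $A$ decoys drawn from $\nu$.

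Draw independent uniform tuples $u_0,\dots,u_{k-1}$, and plant the following actions.

- *Level $0$:* every state appearing in $u_0$ has a self-loop with reward $1$.
- *Level $j$, for $1\le j<k$:* every state appearing in $u_j$ has the action $u_{j-1}$, with reward $\epsilon'$.
- *Level $k$:* the state $s_0$ has the action $u_{k-1}$, with reward $\epsilon'$.

The oracle ranks the actions of levels $1,\dots,k$ as if their reward were zero, so its greedy error is at most $\epsilon'$. Following the planted actions gives
$$v_*(s_0)\ \ge\ (1-\gamma^k)H\epsilon'+\gamma^kH\ =\ L_k(\epsilon').$$

**Bounding the value of the decoys.** Call a state *live* if it appears in some $u_j$. There are at most $kw$ live states, so each entry of a decoy is live with probability at most $\eta/6$. By Eq. 1 and a union bound, with probability at least $1-SA2^{-\eta w}\ge1-\delta/2$, every decoy has at most $\eta w$ live entries.

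Assume this event, and let $\bar Q$ be the largest value of $Q_*$ over all decoys. A state of $X$ that is not live has only decoys, so its optimal value is at most $\bar Q$. Hence $\bar Q\le\gamma(\eta H+\bar Q)$, which gives $\bar Q\le\epsilon H$.

**Bounding the progress of the algorithm.** For $-1\le j\le k$, let $M_j$ be the MDP that keeps only the planted levels $0,\dots,j$. The true MDP is $M_k$. We run the algorithm on all these MDPs with the same seed and the same decoys.

For $1\le i\le k$, let $B_i$ be the event that one of $u_{i-1},\dots,u_{k-1}$ lies in a cap of the run on $M_{i-2}$. That run is independent of these tuples. Since $t\le A/2$, Lemma 1 gives $\mathbb P(B_i)\le2kt/A$. So the union of the $B_i$ has probability at most $\delta/2$.

Suppose that no $B_i$ occurs. We show by induction on $i$ that the first $i$ rounds are identical in all $M_j$ with $j\ge i-1$. There is nothing to prove for $i=0$.

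If the claim holds for $i-1$, then the calls of round $i$, and hence their caps, are the same in all $M_j$ with $j\ge i-2$. Since $B_i$ does not occur, no action of level $i$ or higher is returned in this round. The answers are therefore the same in all $M_j$ with $j\ge i-1$.

Taking $i=k$, the planted action of $s_0$ is never returned. With probability at least $1-\delta$, the output at $s_0$ is thus a decoy, and its loss is at least $L_k(\epsilon')-\epsilon H$. ∎

## C. Proof of Lemma 2

We may assume that the player is deterministic. Let $t\le nD/400$ and $W=10^{-5}n^2$ be its bounds on turns and distinct cells, and let $\rho=1/200$. We follow the game with an observer who receives additional information.

**The observer.** The observer keeps a set of *known links* $x\to f(x)$ and a set of *forbidden* cells. Row $x$ is *open* if no link out of $x$ is known. Column $y$ is *open* if no link into $y$ is known. A cell is *free* if its row and column are open and it is not forbidden.

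The known links form disjoint paths and cycles. The *front* is the first element of the maximal known path through $g$. Initially it is $g$.

A turn $(x,E)$ whose row is open is processed as follows. Other turns are ignored.

1. Let $F$ be the set of free cells tested in the turn. If $|F|$ plus the number of forbidden cells of row $x$ exceeds $n/8$, disclose $f(x)$.
2. Otherwise, test $F$. If it contains the link of $x$, record that link. If not, mark the cells of $F$ as forbidden.
3. While some open column is *saturated*, disclose the link into it. The column of the front is saturated when it has at least $n/4$ forbidden cells. Any other column is saturated when it has at least $n/8$.

Each test or disclosure is a *probe*. It examines a set of free cells in one row or one column. The observer knows every link that the player has been told.

The observer stops as soon as one of the following holds: at least $\rho n$ links are known; the known path from the front to $g$ has at least $D$ links; $g$ lies on a known cycle; or the player has finished.

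**Every free cell is unlikely.** Before any probe, $f$ is uniform among the permutations that contain the known links and avoid the forbidden cells. Each open row has at most $n/8$ forbidden cells. Since a turn adds at most one forbidden cell to each column, each open column has at most $n/4+1$.

Let $(x,y)$ be free, and let $f$ be a consistent permutation with $f(x)=y$. Choose an open row $x'\ne x$ such that neither $(x,f(x'))$ nor $(x',y)$ is forbidden. The number of choices is at least
$$(1-\rho)n-1-\frac n8-\Big(\frac n4+1\Big)\ \ge\ \frac n2 .$$
Exchanging the values of $f$ at $x$ and $x'$ gives another consistent permutation, from which $f$ and $x'$ can be recovered. Therefore
$$\mathbb P\big(f(x)=y\mid\text{history}\big)\le\frac2n. \tag{2}$$

**Bounding the number of known links.** A cell is examined in step 2 at most once. By Eq. 2, step 2 finds at most $2W/n$ links in expectation. Every disclosed row or column contains at least $n/8$ cells tested by the player, so steps 1 and 3 each disclose at most $8W/n$ links. By Markov's inequality,
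$$\mathbb P(\text{the observer reaches }\rho n\text{ links})\le\frac{18W}{\rho n^2}=0.036. \tag{3}$$

**Bounding the advance of the front.** A *stage* is a maximal period during which the front is fixed. There are at most $D$ stages. A stage is *completed* when a link from some $x$ to the front is found.

Let $\ell(x)$ be the number of links in the maximal known path ending at $x$, just before the probe. On completion, either the front moves $1+\ell(x)$ links further from $g$, or a cycle of length $1+\ell(x)$ is closed.

Let $I_1$ be the number of completed stages, and let $I_2$ be the sum of $\min\{\ell(x),D\}$ over them. If the player wins and the event in Eq. 3 does not occur, then
$$I_1+I_2\ge D.$$
This includes the case of a cycle, because winning requires the cycle of $g$ to have length at least $D+1$.

*The term $I_1$.* In each turn, steps 1 and 2 examine at most one cell in the column of the front. By Eq. 2, they complete at most $2t/n$ stages in expectation. A column has fewer than $n/8+1$ forbidden cells when it becomes the column of the front. A stage completed in step 3 therefore lasts at least $n/8-1\ge n/10$ turns. Hence
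$$\mathbb E I_1\le\frac{12t}{n}\le0.03\,D.$$

*The term $I_2$.* Charge $\min\{\ell(x),D\}$ whenever a probe examines the free cell formed by $x$ and the front. By Eq. 2, $\mathbb EI_2$ is at most $2/n$ times the expected total charge.

Within a stage, each $x$ is charged at most once, since its cell is no longer free afterwards. The charged paths that have not changed since the start of the stage are disjoint, so their total length is at most $\rho n$. Each other charged path was created by a link found during the stage, and a link creates only one new maximal path. The charge of a stage is thus at most $\rho n$ plus $D$ times the number of links found in it.

Summing over the stages, the total charge is at most $D\rho n+D(\rho n+1)\le3D\rho n$. Hence
$$\mathbb EI_2\le6\rho D=0.03\,D.$$

By Markov's inequality and Eq. 3, the player wins with probability at most $0.06+0.036<1/10$. ∎

## D. Proof of Theorem 2

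**The instance.** Put
$$\lambda=(4\epsilon)^{1/(60D)},\qquad J=240D,\qquad \eta=\frac{\epsilon}{240D},\qquad A=10^5D,$$
$$q=\lceil6(J+1)/\eta\rceil,\qquad w=\lceil5\eta^{-1}\log_2S\rceil .$$
Since $\epsilon\le1/8$, we have $\ln(1/(4\epsilon))\ge\frac13\ln(1/\epsilon)$. The assumption on $D$ then gives $\lambda\le\gamma^2$, so we may take $\theta=\lambda/\gamma^2$. We also have
$$\lambda^J=(4\epsilon)^4\le\frac\epsilon2,\qquad 1-\lambda\ge1-2^{-1/(60D)}\ge\frac1{120D},\qquad \xi:=\frac{\eta}{1-\lambda}\le\frac\epsilon2. \tag{4}$$

Let $X^+=X\cup\{g\}$ have $n=S-wq-2$ elements. As $wq=O(D^3\epsilon^{-2}\ln S)$, we have $n\ge S/2$ and $A\le S$ when $C$ is large. Draw the following objects independently.

- A *dictionary* of $U=S^4$ entries, each holding an independent uniform word. Let $\nu$ be the distribution of the word in a uniform entry.
- For each $x\in X^+$, a uniform entry, whose word is the address $c_x$.
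- For each $x\in X$, a list of $A$ uniform entries, whose words are its decoys.
- A uniform permutation $f$ of $X^+$. Each $x\in X$ has the link $c_{f(x)}$.
- A set $X_0$ that contains each candidate independently with probability $1/(20D)$. The actions of $s_0$ are moves to the sink and to each state of $X_0$.

The number of state-action pairs is at most $S(A+w+4)=O(SD\epsilon^{-1}\ln S)$.

Write $x_j=f^{-j}(g)$. Call the address entries of $x_0,\dots,x_J$ *live*. Let $t=\lfloor SD/1000\rfloor\le nD/500$.

**Five good events.**

**(a)** *The states $x_0,\dots,x_{J+1}$ are distinct, none of $x_1,\dots,x_{D-1}$ is in $X_0$, and one of $x_1,\dots,x_{60D}$ is in $X_0$.* The length of the cycle of $g$ is uniform on $[n]$. So this event fails with probability at most $(J+1)/n+1/20+e^{-3}$.

**(b)** *The address entries are distinct, and no decoy uses one of them.* This fails with probability at most $n^2(A+1)/U\le2/S$.

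**(c)** *For every entry, there are at most $\eta w$ positions at which its word agrees with the word of some other live entry.* Condition on the live entries and on the words of all entries except the one considered. Its positions then agree independently, each with probability at most $(J+1)/q\le\eta/6$. By Eq. 1, the event fails with probability at most $U2^{-\eta w}\le1/S$.

**(d)** Represent a word by the indicator vector of its $w$ relays in $\mathbb R^{wq}$, and put $V=\log_2\big(S(U+1)^{wq+1}\big)$. *For every $j\ge1$ and every union $K$ of $j$ open halfspaces,*
$$\big|\{x\in X^+:c_x\in K\}\big|\le6n\,\nu(K)+jV .$$
Given the dictionary, the left side is binomial with mean $n\nu(K)$, and such unions define at most $(U+1)^{j(wq+1)}$ sets of entries. By Eq. 1, the event fails with probability at most $\sum_{j\ge1}S^{-j}\le2/S$.

**(e)** *The run of the algorithm satisfies $\sum_x\nu(K_x)\le40t/A$.* By Lemma 1, applied conditionally on the dictionary, and Markov's inequality, this fails with probability at most $1/20$.

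For $C$ large, all five events hold with probability at least $0.8$.

**Bounding the values.** Assume (a)–(c). Define
$$\phi(x_j)=\lambda^j+\xi\quad(0\le j\le J),\qquad \phi(x)=\lambda^{J+1}+\xi\quad\text{for the other candidates}.$$
Let $\phi$ be zero at the sink. At a relay, let it be $\gamma$ times the largest value of $\phi$ among its successors. We check that $T(H\phi)\le H\phi$ on all states other than $s_0$, which no action enters. This is immediate at the goal, the sink and the relays.

Consider the link of $x_j$, for $1\le j\le J+1$. By (c), for all but a fraction $\eta$ of its relays, the only successor among $x_0,\dots,x_J$ is $x_{j-1}$. Its one-step value, divided by $H$, is therefore at most
$$\lambda(\lambda^{j-1}+\xi+\eta)\le\lambda^j+\xi=\phi(x_j),$$
where we used $\lambda(\xi+\eta)=\lambda(2-\lambda)\xi\le\xi$.

By (b), every other action of a candidate uses an entry that is not live. By (c), its one-step value, divided by $H$, is at most $\lambda(\lambda^{J+1}+\xi+\eta)\le\lambda^{J+1}+\xi$.

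It follows that $v_*\le H\phi$. By Eq. 4, every candidate outside $\{x_1,\dots,x_J\}$ has optimal value at most $\epsilon H$. On the other hand, (a) gives
$$v_*(s_0)\ge\gamma\lambda^{60D}H=4\gamma\epsilon H.$$
Since $3\gamma>1$, an $\epsilon$-optimal action of $s_0$ must move to some $x_j$ with $j\le J$. By (a), it also satisfies $j\ge D$.

**Reduction to the game.** We build a player that knows the seed and the whole instance except $f$, and that simulates the algorithm. It can answer calls at states outside $X$ by itself. For a call at $x\in X$, it finds the returned decoy and the cap, and then plays one turn:

- during the first $A/2$ calls at $x$, it plays $(x,E)$, where $E$ is the set of states whose address lies in the cap;
- on later calls at $x$, it plays $(x,X^+)$.

In both cases it obtains the answer of the generous oracle. If the algorithm outputs a move to a candidate $\hat x$, the player uses $J$ more turns, each with $E=X^+$, to learn $f(\hat x),\dots,f^J(\hat x)$. On (a)–(c), if the output is $\epsilon$-optimal, the player wins at depth $D$.

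The number of turns is at most $t+J\le nD/400$ for $C$ large. It remains to count cells.

The greedy score of a word is an affine function of its indicator vector, and so is each coordinate used to break ties. On a finite set, a lexicographic combination of affine functions induces the same order as a single affine function. Every cap is therefore cut out by an open halfspace.

At most $2t/A$ states receive more than $A/2$ calls. On (d) and (e), the number of distinct cells is thus at most
$$6n\sum_x\nu(K_x)+tV+\frac{2nt}A+nJ\ \le\ \frac{242\,nt}{A}+tV+nJ .$$
The first term on the right is at most $0.484\cdot10^{-5}n^2$. Since $V=O(D^3\epsilon^{-2}\ln^2S)$, the assumption on $S$ makes the other two terms sum to at most $0.5\cdot10^{-5}n^2$.

We let the player give up rather than exceed $10^{-5}n^2$ cells. This never happens on the good events. The permutation $f$ is independent of the player's initial knowledge, so Lemma 2 applies. The algorithm therefore succeeds with probability at most $0.2+0.1<1/2$. ∎

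## E. Proof of Theorem 3

**The instance.** Take $\theta=1$, and put
$$t=\lfloor(\tfrac12-\zeta)SD\rfloor,\qquad \eta=\epsilon(1-\gamma),\qquad q=\lceil6(D+1)/\eta\rceil,\qquad \kappa=30D^2,$$
$$A=40D\,(SD)^2q^\kappa,\qquad w=\lceil\eta^{-1}\log_2(10SA)\rceil .$$
Choose $S_0$ so that $wq+3\le\zeta S$ and $S\ge40D^2$ for all $S\ge S_0$. We have $wq=O\big(D\eta^{-2}(D^2\ln q+\ln S)\big)$ and $D\le H\ln(1/\epsilon)$, so $S_0$ can be taken of the stated order. The bound on the number of actions follows from $q\le S$.

There are $n=S-wq-3\ge(1-\zeta)S$ candidates, and
$$n\ge20D^2,\qquad t\le\tfrac12(1-\zeta)\,nD.$$

Let $\nu$ be uniform on words. Draw all addresses independently from $\nu$. Give $A$ decoys to each candidate and to $s_0$. Draw $x_1,\dots,x_D$ independently and uniformly from $X$, and set $x_0=g$ and $x_{D+1}=s_0$. For $1\le j\le D+1$, *link $j$* is the action $c_{x_{j-1}}$, planted at $x_j$.

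**Bounding the values.** Following the links gives $v_*(s_0)\ge\gamma^{2(D+1)}H\ge2\epsilon H$.

By Eq. 1, with probability at least $1-SA2^{-\eta w}\ge0.9$, every decoy has at most $\eta w$ positions at which it agrees with one of $c_{x_0},\dots,c_{x_D}$. Its other relays lead only to the sink or to candidates that have nothing but decoys. The largest value $\bar Q$ of a decoy then satisfies $\bar Q\le\gamma^2(\eta H+\bar Q)$, so $\bar Q<\epsilon H$. On this event, the algorithm can succeed only if link $D+1$ is returned.

**The links are found in order.** Let $R_j$ be the run on the MDP that keeps only links $1,\dots,j$. All runs use the same seed, addresses and decoys. Let $\tau_j$ be the index of the call at which link $j$ is returned in $R_j$, with $\tau_j=\infty$ if it never is, and let $\tau_0=0$. The runs $R_j$ and $R_{j-1}$ make the same calls up to and including call $\tau_j$.

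For $1\le j\le D$, let $B_j$ be the event that $c_{x_j}$ lies in a cap of $R_{j-1}$. We show below that
$$\mathbb P(B_j)\le\frac{3}{20D}. \tag{5}$$
If $B_j$ does not occur, link $j+1$ cannot be returned during the first $\tau_j$ calls of $R_{j+1}$.

For $0\le j<D$, list the candidates in the order in which $R_j$ first calls them after call $\tau_j$. Complete the list with the remaining candidates in a fixed order. Let $Z_{j+1}$ be the rank of $x_{j+1}$ in this list.

The list is determined by the seed, the addresses, the decoys and $x_1,\dots,x_j$. Hence $Z_1,\dots,Z_D$ are independent and uniform on $[n]$.

If no $B_j$ occurs, then $\tau_{j+1}\ge\tau_j+Z_{j+1}$ for $0\le j<D$, and $\tau_{D+1}\ge\tau_D$. Link $D+1$ is then returned only if $\sum_jZ_j\le t$. By Hoeffding's inequality, this has probability at most $e^{-D\zeta^2/2}\le e^{-2}$.

The algorithm therefore succeeds with probability at most $0.1+0.15+e^{-2}<1/2$.

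**Proof of Eq. 5.** The state $x_j$ is independent of $R_{j-1}$ and of the addresses. So $\mathbb P(B_j)$ is the expected fraction of candidates whose address lies in a cap of $R_{j-1}$.

Condition on the seed, the decoys, and the states $x_0,\dots,x_{j-1}$ together with their addresses. Let $X'$ be the set of the other candidates. Their addresses affect $R_{j-1}$ only through the answers at relays.

We answer a call at relay $(i,b)$ by going through its potential unreturned moves in the requested order, until an available one is found. When we reach a state $x\in X'$ for which it is not yet known whether $c_x(i)=b$, we *test* this equality.

Given all previous tests, the coordinates $c_x(i)$, $x\in X'$, are independent, and each is uniform on the set $V_{x,i}$ of values not yet excluded. A test therefore succeeds with probability at least $1/q$, and a success ends the call. Thus there are at most $t$ successes, and at most $qt$ failures in expectation.

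The quantity
$$\Lambda_x=\prod_{i=1}^w\frac{q}{|V_{x,i}|}$$
is nondecreasing in time, and bounds the conditional density of $c_x$ with respect to $\nu$. A coordinate with a success contributes $\ln q$ to $\ln\Lambda_x$. By convexity, a coordinate with $h$ failures and no success contributes
$$\ln\frac{q}{q-h}\le\frac{h\ln q}{q-1}.$$
At the end of the run, we thus have $\mathbb E\sum_{x\in X'}\ln\Lambda_x\le3t\ln q$. The expected number of candidates that ever reach $\Lambda_x>q^\kappa$ is therefore at most $3t/\kappa$.

Now consider a call at a candidate or at $s_0$. Since we conditioned on the decoys, its cap $K$ is determined by the history. If $\Lambda_x\le q^\kappa$ at that time, then $c_x\in K$ with conditional probability at most $q^\kappa\nu(K)$. After removing the conditioning, Lemma 1 applies because $t\le A/2$. It bounds the expected sum of $\nu(K)$ over all calls by $2t^2/A$.

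Adding the candidates outside $X'$, those with a large $\Lambda_x$, and the remaining ones, we obtain
$$\mathbb P(B_j)\le\frac Dn+\frac{3t}{\kappa n}+\frac{2t^2q^\kappa}{A}\le\frac1{20D}+\frac1{20D}+\frac1{20D}.$$
This proves Eq. 5 and completes the proof. ∎
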